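# Accelerated iterations for nonlinear saddle point problems with an indefinite preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a symmetric indefinite preconditioner strictly dominates the coefficient matrix and has the same inertia, Conjugate Gradients in a non-standard inner product gains a digit in $O(\sqrt\kappa)$ steps. We extend this bound, up to a logarithm, to nonlinear equations $\nabla\mathcal L(z)=0$. We assume that one fixed preconditioner dominates every Hessian of $\mathcal L$, and that all preconditioned Hessians have eigenvalues in $[\ell,u]$, where $0<\ell<1<u$ and $\kappa=u/\ell$. Then the solution exists and is unique. A short recurrence converges from every starting point, with $O(\sqrt\kappa\log 2\kappa)$ gradients and preconditioner solves per digit of an energy that generalizes the Conjugate Gradient norm. If $u<4/3$ and $\ell$ is small enough, Nesterov's method itself converges at its classical rate, and $4/3$ cannot be increased. The preconditioned gradient need not be monotone in any inner product.

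## 1 Introduction

We consider the nonlinear system

$$\nabla\mathcal L(z)=0,\qquad \mathcal L\in C^2(\mathbb R^N),\tag{1}$$

whose Hessian $\mathcal K(z)=\nabla^2\mathcal L(z)$ may be highly indefinite. The main example is the Lagrangian of a constrained minimization problem.

For linear saddle point systems, Bramble and Pasciak [2] showed that a suitable indefinite preconditioner permits the use of Conjugate Gradients (CG) in a non-standard inner product; see [8] for recent developments. Schöberl and Zulehner [21] obtained such a method from a symmetric preconditioner $\widehat{\mathcal K}>\mathcal K$. Tani and Simoncini [22] sharpened its spectral analysis. They also observed that the positivity of the spectrum depends only on this ordering and on the inertia, and not on the block structure.

We ask whether the same two properties give fast *global* convergence for (1). Our hypothesis is that, for a fixed symmetric nonsingular $\widehat{\mathcal K}$ and numbers $0<\ell<1<u$,

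$$\mathcal D(z):=\widehat{\mathcal K}-\mathcal K(z)\ge0,\qquad \Lambda\big(\widehat{\mathcal K}^{-1}\mathcal K(z)\big)\subseteq[\ell,u]\qquad\text{for all }z\in\mathbb R^N.\tag{H}$$

We put $\kappa=u/\ell$. The difficulty is that the inner product of the linear theory now depends on $z$, and (H) does not bound its variation.

Under (H) we prove that (1) is equivalent to a convex minimization problem (Theorem 1). We then solve it with $O(\sqrt\kappa\log2\kappa)$ gradients and preconditioner solves per digit of the objective (Theorem 6). For $u<4/3$ and small $\ell$, a two-term recurrence suffices and the logarithm disappears (Theorem 4). The order $\sqrt\kappa$ cannot be improved by first-order methods in large dimension, even for $\widehat{\mathcal K}=I$ [17, Section 2.1].

Nonlinear Uzawa and transformed primal-dual iterations were analyzed in [11, 3]. Accelerated rates are known for convex problems with affine constraints, and for convex-concave problems with bilinear coupling [20, 12, 14, 4]. In those settings there are optimal bounds without our logarithm, under convexity and smoothness assumptions in fixed norms. Hypothesis (H) involves no such norm and no bilinear structure. To our knowledge, no accelerated global bound was known under (H) for indefinite $\widehat{\mathcal K}$.

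## 2 From the non-standard inner product to a convex energy

We first recall the linear case. Let $\mathcal K$ and $\widehat{\mathcal K}$ be symmetric and nonsingular, with the same inertia and with $\mathcal D=\widehat{\mathcal K}-\mathcal K\ge0$. Then $\widehat{\mathcal K}^{-1}\mathcal K$ has real positive eigenvalues [22, Proposition 2]. If $\mathcal D>0$, the matrix $\mathcal B=\mathcal D\widehat{\mathcal K}^{-1}\mathcal K$ is symmetric positive definite (SPD), and the CG errors satisfy

$$\|e_k\|_{\mathcal B}\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|e_0\|_{\mathcal B}.$$

Thus (H) is the uniform, pointwise version of the setting of that proposition. The reverse ordering $\mathcal D(z)\le0$ is covered by changing the signs of $\mathcal L$ and $\widehat{\mathcal K}$.

We write

$$[x,y]=x^T\widehat{\mathcal K}y,\qquad q(x)=\tfrac12[x,x],\qquad T(z)=z-\widehat{\mathcal K}^{-1}\nabla\mathcal L(z).$$

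The form $q$ may take both signs. One evaluation of $T$ costs one gradient and one preconditioner solve.

Subgradients are taken with respect to $[\cdot,\cdot]$, so $s\in\partial F(x)$ means that $F(x')\ge F(x)+[s,x'-x]$ for all $x'$. If $F$ and $F-cq$ are both convex, comparing directional derivatives gives $\partial(F-cq)(x)=\partial F(x)-cx$. We use [19] for standard convex analysis.

By (H), the function $h=q-\mathcal L$ is convex. Define, with values in $\mathbb R\cup\{+\infty\}$,

$$H(x)=\sup_z\{[x,z]-h(z)\},\qquad \Phi(x)=H(x)-q(x)=\sup_z\{\mathcal L(z)-q(z-x)\}.$$

The function $H$ is closed and convex, and

$$z\in\partial H(x)\iff x=T(z).\tag{2}$$

The passage from $q-h$ to $H-q$ is Toland's duality [23], used here with an indefinite $q$. Related convex envelopes for splitting methods appear in [18].

**Theorem 1** *Let (H) hold. Then*

$$\Phi-cq\ \text{ is convex for }\ -\frac u{u-1}\le c\le\frac\ell{1-\ell}.\tag{3}$$

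*Moreover, $\Phi$ is coercive, and (1) has exactly one solution $z^*$, which is the unique minimizer of $\Phi$.*

Proof: We must show that $H-c'q$ is convex for $-1/(u-1)\le c'\le1/(1-\ell)$. It suffices to take $c'$ in the interior of this interval.

Let $H_\epsilon$ be defined like $H$, with $h$ replaced by $h+\frac\epsilon2|z|^2$, and let $z_\epsilon(x)$ be the maximizer. Then $H_\epsilon\uparrow H$ as $\epsilon\downarrow0$, and

$$\nabla^2(H_\epsilon-c'q)(x)=\widehat{\mathcal K}\big(\mathcal D_\epsilon^{-1}-c'\widehat{\mathcal K}^{-1}\big)\widehat{\mathcal K},\qquad \mathcal D_\epsilon=\mathcal D(z_\epsilon(x))+\epsilon I.$$

This matrix is positive semidefinite exactly when $c'\nu\le1$ for every eigenvalue $\nu$ of $\widehat{\mathcal K}^{-1}\mathcal D_\epsilon$.

Take a compact segment in the relative interior of $\operatorname{dom}H$. There is $R$ such that each point $x$ of the segment has a subgradient $z\in\partial H(x)$ with $|z|\le R$. This $z$ is a maximizer for $\epsilon=0$, so $|z_\epsilon(x)|\le R$. The eigenvalues of $\widehat{\mathcal K}^{-1}\mathcal D(z)$ lie in $[1-u,1-\ell]$. By continuity and compactness, $c'\nu\le1$ holds along the segment for small $\epsilon$. Hence $H-c'q$ is convex on the relative interior of $\operatorname{dom}H$. Convexity extends to the whole domain, because $H$ is continuous along segments from a relative interior point.

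Since $h$ is finite everywhere, $H$ grows superlinearly. In the splitting $\Phi=\ell H+((1-\ell)H-q)$, the second term is convex and so has an affine minorant. Thus $\Phi$ is coercive and attains its minimum. By (2), its minimizers are the fixed points of $T$, that is, the solutions of (1). They form a convex set, and they are isolated because $\mathcal K(z)$ is nonsingular. ♠

We measure the error by

$$\mathcal E(x)=\Phi(x)-\Phi(z^*).$$

By Theorem 1, $\mathcal E(x_k)\to0$ implies $x_k\to z^*$. On the range of $T$ the energy is explicit:

$$\mathcal E(T(z))=\mathcal L(z)-\mathcal L(z^*)-\tfrac12\nabla\mathcal L(z)^T\widehat{\mathcal K}^{-1}\nabla\mathcal L(z).$$

For quadratic $\mathcal L$ this is $\frac12\|z-z^*\|_{\mathcal B}^2$, the quantity minimized by CG.

Our constructions commute with translations. In the proofs we therefore take $z^*=0$ and $\mathcal L(0)=0$, so that $\mathcal E=\Phi$. Every function in (3) then has value $0$ and subgradient $0$ at the origin, and is nonnegative. The two extreme choices of $c$ give $\ell H\le\Phi\le uH$.

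If in addition $\mathcal D(z)\le\overline{\mathcal D}$ for a fixed SPD matrix, Taylor's formula bounds both $h(z)$ and $H(T(z))=z^T\nabla h(z)-h(z)$ by $\frac12\|z\|_{\overline{\mathcal D}}^2$. It follows that

$$\frac\ell2\|\widehat{\mathcal K}(x-z^*)\|^2_{\overline{\mathcal D}^{-1}}\le\mathcal E(x),\qquad \mathcal E(T(z))\le\frac u2\|z-z^*\|^2_{\overline{\mathcal D}}.\tag{4}$$

By (2), the damped iteration $z\mapsto z-\omega\widehat{\mathcal K}^{-1}\nabla\mathcal L(z)$ is mirror descent for $\Phi$ with kernel $H$; compare [7]. The convexity of $\Phi-\ell H$ and $uH-\Phi$ is known as relative strong convexity and smoothness. The corresponding theory gives $O(\kappa)$ steps per digit [1, 16]. Mirror descent cannot be accelerated for general relatively smooth convex problems [6], and the accelerated methods of [10] need a further assumption on the kernel. We shall use instead the fact that $H-\Phi$ is quadratic.

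## 3 Accelerated convergence estimates

The classical analysis of momentum methods discards terms of the form $-q(\cdot)$, which here have no sign. We control them with the following inequality, valid for either sign of $c$.

**Lemma 2** *Let $F\ge0$ and let $F-cq$ be convex. For $x,x'\in\operatorname{dom}F$ and $0<\omega<1$,*

$$c\,q(x-x')\le\frac{F(x)}\omega+\frac{F(x')}{1-\omega}.$$

*If $F(x')=0$, then $c\,q(x-x')\le F(x)$.*

Proof: Convexity gives

$$0\le F((1-\omega)x+\omega x')\le(1-\omega)F(x)+\omega F(x')-c\,\omega(1-\omega)q(x-x').$$

Divide by $\omega(1-\omega)$. For the last statement, let $\omega\to1$. ♠

Unless another value is given, we apply the lemma with $\omega=\frac12$. We use Nesterov's extrapolation [17]:

$$y_k=x_{k-1}+\mu(x_{k-1}-x_{k-2}),\qquad \mu=\frac{1-\sqrt\ell}{1+\sqrt\ell},\qquad r=1-\sqrt\ell.\tag{5}$$

The usual proof compares $x_k$ with $x_{k-1}$ and $z^*$. We also compare it with $x_{k-2}$. This creates no new indefinite remainder, and it supplies the slack needed to apply Lemma 2.

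**Lemma 3** *Let (H) hold, with $z^*=0$ and $\mathcal L(0)=0$. Let $\tau\ge1$ and $0<\eta<1$, and put*

$$\sigma=\frac{1-\eta}{1+\eta},\qquad w=\frac\eta{1+\eta},\qquad\psi=(1-\ell)\tau\Phi-\ell q.$$

*Suppose that $\psi+(4/\eta)q$ is convex and that $\ell\le\min\{1/4,4\sigma^4\}$. For points $x_k\in\operatorname{dom}\Phi$ define*

$$V_k=(1-w)\psi(x_k)+wr\,\psi(x_{k-1})+r\,q(x_k-rx_{k-1})+\ell\,q(x_k).$$

*(i) We have $\tau\Phi(x_k)\le(2/\sigma)V_k$. If $x_{-1}=x_0$, then $V_0\le2\tau\Phi(x_0)$.*

*(ii) Suppose that $\gamma=(1-\ell)y_k-x_k$ and $\epsil_k\ge0$ satisfy*

$$F(x):=\psi(x)-\psi(x_k)-[\gamma,x-x_k]+\epsilon_k\ge0\quad\text{for all }x.\tag{6}$$

*Then $V_k\le rV_{k-1}+2\epsilon_k$.*

Proof: By (3), $\psi$ is convex and nonnegative, with $\psi(0)=0$. Write $\psi_k=\psi(x_k)$ and $q_k=q(x_k)$. Note that $\sigma=1-2w$, $w\ge\eta/2$, $\ell\le\sigma$ and $\psi_k+\ell q_k=(1-\ell)\tau\Phi(x_k)$.

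(i) Lemma 2 gives $-q(x_k-rx_{k-1})\le\frac\eta2(\psi_k+r\psi_{k-1})$. Hence $V_k\ge\sigma\psi_k+\ell q_k$.

If $q_k\ge0$, the right-hand side is at least $\sigma(\psi_k+\ell q_k)$. If $q_k<0$, Lemma 2 gives $-q_k\le\psi_k/4$, so it is at least $\frac34\sigma\psi_k\ge\frac34\sigma(\psi_k+\ell q_k)$. Since $1-\ell\ge\frac34$, the first bound follows.

For $x_{-1}=x_0$ we have $V_0\le\psi_0+(1+r)\ell q_0$. For either sign of $q_0$, this is at most $2(\psi_0+\ell q_0)$.

(ii) Put $d=x_k-rx_{k-1}$ and $d'=r(x_{k-1}-rx_{k-2})$. Since $(1-\ell)(1+\mu)=2r$ and $(1-\ell)\mu=r^2$, we have $\gamma=d'-d$. For $j=1,2$ let

$$F_j=r^jF(x_{k-j})+(1-r^j)F(0).$$

Then $F_j\ge F(r^jx_{k-j})$ by convexity, and $F_1\ge rF(x_{k-1})$. Expanding the definitions gives

$$\psi_k-r\psi_{k-1}=q(d')-q(d)-q(\gamma)-F_1+\epsilon_k,$$

$$\psi_k-r^2\psi_{k-2}=2q(d')-2q(d)-F_2+\epsilon_k.$$

We also have the identity $q(d)=(1-r)(q_k-rq_{k-1})+r\,q(x_k-x_{k-1})$. Combining it with $\sigma$ times the first equation and $w$ times the second, we obtain

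$$V_k-rV_{k-1}=-\sigma q(\gamma)-\sqrt\ell\,r\,q(x_k-x_{k-1})-\sigma F_1-wF_2+(1-w)\epsilon_k.\tag{7}$$

Let $m=\frac12(x_k+r^2x_{k-2})$. Then $\gamma=2(rx_{k-1}-m)$ and $F(m)\le\frac12(\epsilon_k+F_2)$. Apply Lemma 2 to $F$ at the points $m$ and $rx_{k-1}$, with $c=-4/\eta$ and $\omega=(1-\eta)/2$. After multiplication by $\sigma$, it gives

$$-\sigma q(\gamma)\le w(\epsilon_k+F_2)+\sigma(1-\sigma)F_1.$$

Applied at $x_k$ and $x_{k-1}$, it gives $-r\,q(x_k-x_{k-1})\le\frac12(\epsilon_k+F_1)$. Thus the right-hand side of (7) is at most

$$\big(\tfrac12\sqrt\ell-\sigma^2\big)F_1+\big(1+\tfrac12\sqrt\ell\big)\epsilon_k\le2\epsilon_k.\qquad♠$$

**Theorem 4** *Let (H) hold, and suppose that*

$$\sigma=\frac{4-3u-\ell}{5u-4-\ell}>0,\qquad\ell\le\min\{1/4,\,4\sigma^4\}.$$

*Start from $x_{-1}=x_0=T(z^0)$ with any $z^0$, and set $x_k=T(y_k)$, with $y_k$ as in (5). Then*

$$\mathcal E(x_k)\le\frac4\sigma\,(1-\sqrt\ell)^k\,\mathcal E(x_0).$$

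Proof: Take $\tau=1$ and $\eta=4(u-1)/(u-\ell)$, which gives the stated $\sigma$. The function

$$\psi+\frac4\eta q=(1-\ell)\Big(\Phi+\frac u{u-1}q\Big)$$

is convex by (3). By (2), $y_k-x_k\in\partial\Phi(x_k)$, so (6) holds with $\epsilon_k=0$. Lemma 3 gives the estimate. ♠

For fixed $u<4/3$, the assumptions hold for all small $\ell$, and $\ell$ can always be decreased in (H). The proof also gives convergence from any pair $x_{-1},x_0$, since the later iterates lie in $\operatorname{dom}\Phi$.

The value $4/3$ is sharp. Take $N=1$, $\widehat{\mathcal K}=-1$ and $\mathcal L=-uz^2/2$. The recurrence has characteristic polynomial $\zeta^2+(u-1)((1+\mu)\zeta-\mu)$. If $u>4/3$ and $\ell$ is small, this is negative at $\zeta=-1$, so it has a root below $-1$. Linear and nonlinear problems therefore have the same threshold.

We next remove the restriction on $u$. The point $T(y)$ minimizes $\Phi+q(\cdot-y)$. We replace it by an approximate minimizer of

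$$\Psi(x)=\Phi(x)+\tfrac19q(x-y).\tag{8}$$

This function is convex and coercive, since it differs from $\frac19H+\frac89\Phi$ by an affine function. The overall scheme is that of accelerated proximal point methods [9, 15], and the inner recurrence is modelled on the primal-dual form of acceleration in [13]. The analyses in those papers require a positive definite form.

Assume $u\ge2$, and put

$$\theta=u^{-1/2},\qquad\delta=\frac{8\theta^2}{9(2+2\theta-\theta^2)},\qquad t=\frac89+\delta.$$

Then $\delta\le\theta^2/2\le1/4$ and $2(1+\theta)\delta=\theta^2t$. Given $y$ and $z_0$, set $X_0=\xi_0=T(z_0)$ and $s_0=z_0+\delta\xi_0$. For $j\ge1$ compute

$$\begin{aligned}z_j&=\frac{s_{j-1}+\theta\big(t(1-\theta/2)X_{j-1}+y/9\big)}{1+\theta},&\xi_j&=T(z_j),\\ s_j&=z_j+\delta\xi_j,&X_j&=X_{j-1}+\theta(\xi_j-X_{j-1}).\end{aligned}\tag{9}$$

This recurrence also commutes with translations, with $s_j$ moving by $1+\delta$ times the shift.

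**Lemma 5** *Let (H) hold with $u\ge2$, and let $\hat x$ minimize (8). Then*

$$\Psi(X_J)-\Psi(\hat x)\le2\Big(1+\frac\theta{28}\Big)^{-J}\big[\,2s_0-t(\xi_0+\hat x)-\tfrac29y,\ \xi_0-\hat x\,\big].$$

Proof: Let $G=H+\delta q$, so that $\Psi=G-tq-[y/9,\cdot]$ up to a constant. By (3), $G-cq$ is convex for $-\theta^2/2\le c\le1+\delta$. By (2), $s_j\in\partial G(\xi_j)$. Thus

$$F_j(x)=G(x)-G(\xi_j)-[s_j,x-\xi_j]$$

is nonnegative and vanishes at $\xi_j$.

Put $M=\frac12(X_{j-1}+X_j)$ and $\rho=s_j-tM-y/9$. The choice of $\delta$ turns (9) into $s_j-s_{j-1}=-\theta\rho$. Since $F_{j-1}(\xi_j)\ge0$, we obtain, for $x\in\operatorname{dom}H$,

$$F_j(x)-F_{j-1}(x)\le-\theta[\rho,\xi_j-x].\tag{10}$$

With a constant depending on $j$, we also have

$$\Psi(x)=\text{const}+F_j(x)+[\rho,x-M]-t\,q(x-M).\tag{11}$$

Write

$$e_j=\Psi(X_j)-\Psi(\hat x),\quad Q_j=F_j(X_j),\quad R_j=F_j(\hat x),\quad P=F_j(X_{j-1}).$$

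Convexity gives $Q_j\le(1-\theta)P$ and $F_j(M)\le P$. The quadratic term in (11) is the same at $X_j$ and $X_{j-1}$, so

$$e_j-e_{j-1}=Q_j-P+\theta[\rho,\xi_j-X_{j-1}].\tag{12}$$

Together with (10) at $x=X_{j-1}$, this yields

$$(e_j+Q_j)-(e_{j-1}+Q_{j-1})\le2(Q_j-P)\le-2\theta P.\tag{13}$$

Next use (10) at $x=\hat x$. Since $\xi_j-M=(1-\theta/2)(\xi_j-X_{j-1})$ and $Q_j\le P$, equation (12) gives

$$R_j-R_{j-1}+(1-\theta/2)(e_j-e_{j-1})\le-\theta[\rho,M-\hat x].\tag{14}$$

We now bound the last product from below. By (11),

$$[\rho,M-\hat x]=\Psi(M)-\Psi(\hat x)+R_j-F_j(M)-t\,q(M-\hat x).$$

Apply Lemma 2 to $F_j$ at $\hat x$ and $M$, with $c=1+\delta$ and $\omega=23/24$. As $t/(1+\delta)\le11/12$, it gives

$$t\,q(M-\hat x)\le\tfrac{22}{23}R_j+22P.$$

The last part of Lemma 2 gives $-\frac{\theta^2}2q(\xi_j-X_{j-1})\le P$. Hence, again by (11),

$$\Psi(X_j)+\Psi(X_{j-1})-2\Psi(M)\le Q_j+P+tP\le4P.$$

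In particular, $\Psi(M)-\Psi(\hat x)\ge e_j/2-2P$. Collecting these bounds,

$$[\rho,M-\hat x]\ge\tfrac12e_j+\tfrac1{23}R_j-25P.$$

Let $W_j=R_j+(14-\theta/2)e_j+13Q_j$. Adding $13$ times (13) to (14), we find

$$W_j-W_{j-1}\le-\theta\big(\tfrac12e_j+\tfrac1{23}R_j+P\big)\le-\frac\theta{28}W_j.$$

Since $Q_0=0$, it follows that $e_J\le2(1+\theta/28)^{-J}(R_0+e_0)$.

Finally, $t\hat x+y/9\in\partial G(\hat x)$ and $s_0-t\xi_0-y/9\in\partial\Psi(\xi_0)$. Therefore

$$R_0\le[s_0-t\hat x-y/9,\,\xi_0-\hat x],\qquad e_0\le[s_0-t\xi_0-y/9,\,\xi_0-\hat x].$$

Adding these inequalities completes the proof. ♠

We can now prove the main result. Replacing $\ell$ by $\min\{\ell,1/25\}$ and $u$ by $\max\{u,2\}$ preserves (H), and changes $\kappa$ by a factor of at most $50$.

**Theorem 6** *There is an absolute constant $C_*$ with the following property. Let (H) hold with $\ell\le1/25$ and $u\ge2$, and let $J\ge C_*\sqrt u\log\kappa$. Start from $x_{-1}=x_0=T(z^0)$ with any $z^0$. For $k\ge1$, run (9) with $y=y_k$ from (5) and $z_0=x_{k-1}$, and set $x_k=X_J$. Then*

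$$\mathcal E(x_k)\le12\big(1-\tfrac12\sqrt\ell\big)^k\mathcal E(x_0).$$

*Consequently, under (H) with any $0<\ell<1<u$, the energy error is reduced by a factor $\varepsilon\in(0,1)$ with*

$$O\big(\sqrt\kappa\,\log(2\kappa)\log(2/\varepsilon)\big)$$

*evaluations of $T$, storing a fixed number of vectors. The implied constant is absolute.*

Proof: Fix $k$, and write $a=x_{k-1}$, $b=x_{k-2}$, $y=y_k$ and $E=\Phi(a)+\Phi(b)$. We first bound the product in Lemma 5.

The point $\xi_0=T(a)$ minimizes $\Phi+q(\cdot-a)$, so $\Phi(\xi_0)\le\Phi(a)-q(\xi_0-a)$. Lemma 2 with $c=-u/(u-1)$ and $\omega=1-1/(2u)$ then gives

$$\Phi(\xi_0)\le(2u-1)^2\Phi(a).$$

For $\hat x$, the inequality $\Psi(\hat x)\le\Psi(a)$ and Lemma 2 with $c=\ell$ give

$$9\Phi(\hat x)+q(\hat x-y)\le9\Phi(a)+\mu^2q(a-b)\le(9+2/\ell)E.$$

Write $\hat x-y=(1+\mu)(m-a)$, where $m=(\hat x+\mu b)/(1+\mu)$. Lemma 2 with $c=-1$ and the convexity of $\Phi$ give $-q(\hat x-y)\le4\Phi(\hat x)+8E$. Thus $\Phi(\hat x)\le4E/\ell$.

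Since $\Phi\pm\ell q$ are convex, any $x,x'\in\operatorname{dom}\Phi$ satisfy

$$|[x,x']|\le|q(x)|+|q(x')|+|q(x-x')|\le\frac3\ell\big(\Phi(x)+\Phi(x')\big).$$

The product in Lemma 5 is a combination, with absolutely bounded coefficients, of products of $a,b,\xi_0,\hat x$. Hence, for an absolute constant $C_1$,

$$e:=\Psi(x_k)-\Psi(\hat x)\le C_1\kappa^2(1+\theta/28)^{-J}E.\tag{15}$$

We next apply Lemma 3 with $\tau=9$ and $\eta=\frac12$, so that $\sigma=\frac13$. Its assumptions hold because $\ell\le4/81$ and $8-\ell\le9(1-\ell)$.

To verify (6), let $x\in\operatorname{dom}\Phi$ and use

$$\Psi\big(x_k+\ell(x-x_k)\big)\ge\Psi(x_k)-e.$$

Bound the left-hand side from above by the convexity of $9\Phi-cq$, with $c=\ell(2-\ell)/(1-\ell)^2$. This value is allowed by (3). After multiplication by $9/\ell$, we obtain

$$9\Phi(x)\ge9\Phi(x_k)+[y-x_k,x-x_k]+\frac\ell{1-\ell}q(x-x_k)-\frac{9e}\ell.$$

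Multiplying by $1-\ell$ shows that (6) holds with $\epsilon_k=9e/\ell$.

Put $\varrho=1-\frac12\sqrt\ell$. We prove by induction that $V_k\le18\varrho^k\Phi(x_0)$. By Lemma 3(i), this holds for $k=0$, and it implies $\Phi(x_k)\le12\varrho^k\Phi(x_0)$.

At step $k$, the induction hypothesis gives $E\le36\varrho^{k-1}\Phi(x_0)$. By (15), a sufficiently large absolute $C_*$ ensures that $2\epsilon_k\le9\sqrt\ell\,\varrho^{k-1}\Phi(x_0)$. Lemma 3(ii) now yields

$$V_k\le18\big(r+\tfrac12\sqrt\ell\big)\varrho^{k-1}\Phi(x_0)=18\varrho^k\Phi(x_0).$$

Each outer step costs $J+1$ evaluations of $T$. Taking the smallest admissible $J$ gives the stated count. ♠

Both methods need only $\ell$, $u$ and evaluations of $T$. They never evaluate $\Phi$ or an inner product. They also need no spectral gap around $1$, since $\mathcal D(z)$ may be singular.

## 4 Application and examples

We apply the results to

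$$\mathcal L(v,p)=f(v)+p^TBv-g(p),\qquad\widehat{\mathcal K}=\begin{bmatrix}\hat A&B^T\\B&B\hat A^{-1}B^T-\hat S\end{bmatrix},$$

where $f$ and $g$ are convex and $C^2$, and $\hat A,\hat S$ are SPD. Write

$$A=\nabla^2f(v),\qquad C=\nabla^2g(p),\qquad S=C+B\hat A^{-1}B^T.$$

We assume that there are $0<\alpha\le1<\beta$ such that, at all points $(v,p)$,

$$A\le\hat A,\qquad\hat S\le S\le\beta\hat S,\qquad\alpha\,x^T\hat Ax\le x^TAx+y^TCy\ \text{ whenever }Bx=Cy.\tag{16}$$

For $C=0$ these are the conditions of [21, 22], with non-strict inequalities. Neither function has to be strongly convex, and for $C\ne0$ the matrix $B$ need not have full rank.

**Proposition 7** *Under (16), hypothesis (H) holds with $\ell=\alpha/5$ and $u=\beta+\sqrt{\beta^2-\beta}$. With $\mathcal N=\operatorname{diag}(\hat A,\hat S)$, we also have*

$$\|x-z^*\|^2_{\mathcal N}\le\frac{80\beta^2}\alpha\,\mathcal E(x),\qquad\mathcal E(T(z))\le\beta^2\|z-z^*\|^2_{\mathcal N}.$$

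Proof: Put $E=S-\hat S$. Then $\mathcal D=\operatorname{diag}(\hat A-A,E)\ge0$, so the eigenvalues are real. An eigenpair $\lambda,(x,y)$ satisfies

$$(A-\lambda\hat A)x+(1-\lambda)B^Ty=0,\qquad(1-\lambda)Bx=\big((1-\lambda)C+\lambda E\big)y.$$

If $\lambda<0$ or $\lambda>1$, we can eliminate $x$, and $y\neq0$. For $\lambda<0$, the bound $A-\lambda\hat A\le(1-\lambda)\hat A$ gives $y^T(S-\lambda\hat S)y\le0$, which is impossible. For $\lambda>1$, the bound $\lambda\hat A-A\le\lambda\hat A$ gives $\lambda\,y^T\hat Sy\le(2-1/\lambda)\,y^TSy$. Hence $\lambda\le u$.

Let $0\le\lambda<1$. If $x=0$, then $B^Ty=0$ and $y^TCy=0$, so $y=0$. We may thus take $\|x\|_{\hat A}=1$, and the equations give

$$x^TAx+(1-\lambda)y^TCy+\lambda\,y^TEy=\lambda.$$

Put $\nu=\lambda/(1-\lambda)$ and $e=\nu S^{-1}Ey$. Then $x^TAx+y^TCy\le\nu$. Since $0\le E\le S$, we also have $\|e\|_S\le\nu$.

The second eigenvalue equation reads $B(x-\hat A^{-1}B^Te)=C(y+e)$. The last condition in (16) and the triangle inequality give $\sqrt\alpha(1-\nu)\le\sqrt\nu+\nu$. Thus $\sqrt\alpha(1-\sqrt\nu)\le\sqrt\nu$, so $\nu\ge\alpha/4$ and $\lambda\ge\alpha/5$.

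For the norm estimates, take $\overline{\mathcal D}=\operatorname{diag}(\hat A,\beta\hat S)$ in (4). If $\widehat{\mathcal K}(v,p)=(r_1,r_2)$, then

$$\hat Sp=B\hat A^{-1}r_1-r_2,\qquad\hat Av=r_1-B^Tp.$$

As $B\hat A^{-1}B^T\le\beta\hat S$, these give $\|(v,p)\|^2_{\mathcal N}\le8\beta^2\|(r_1,r_2)\|^2_{\overline{\mathcal D}^{-1}}$. Both bounds follow, using $u\le2\beta$ for the second. ♠

Under (16), Theorem 6 therefore converges globally in the norm defined by the preconditioners. It needs $O(\sqrt{\beta/\alpha}\,\log(2\beta/\alpha))$ evaluations per digit. If $\beta<16/15$, then $u<4/3$, and Theorem 4 applies after $\ell$ has been decreased if necessary. For $C=0$, the value of $u$ is that of [21], and the sharper lower bound of [22, Proposition 5] can be used for $\ell$ under its hypotheses.

For instance, consider the control problem of [21, 22], and let $A_0$ be the Hessian of its quadratic cost. Replace that cost by any $C^2$ function with $aA_0\le\nabla^2f\le A_0$, where $a>0$. The same preconditioners satisfy (16), with $\alpha$ replaced by $a\alpha$. Their robustness with respect to the mesh and the regularization parameter thus carries over to the global nonlinear iteration.

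We close with two examples, both with $\widehat{\mathcal K}=\begin{bmatrix}0&I\\I&0\end{bmatrix}$.

The first shows that (H) does not provide a fixed norm in which the usual arguments apply. Let $N=2$ and $M\ge8$. Let $H$ be a mollification, with a compactly supported nonnegative kernel, of

$$2\max\{Mx_1^2+x_2^2/M,\ \ x_1^2/M+Mx_2^2\}.$$

Then $H$ is smooth and strongly convex, and $H\pm4q$ are convex. Put $h(z)=\sup_x\{[x,z]-H(x)\}$ and $\mathcal L=q-h$. The Jacobian $T'=(\nabla^2H)^{-1}\widehat{\mathcal K}$ has eigenvalues in $[-\frac14,\frac14]$, so (H) holds with $[\ell,u]=[\frac34,\frac54]$ for every $M$.

However, $T'$ takes both values

$$\frac14\begin{bmatrix}0&1/M\\M&0\end{bmatrix},\qquad\frac14\begin{bmatrix}0&M\\1/M&0\end{bmatrix}.$$

Their product has the eigenvalue $M^2/16$, so the Lipschitz constant of $T$ is at least $M/4$ in every norm. Their average has an eigenvalue greater than $1$, so $\widehat{\mathcal K}^{-1}\nabla\mathcal L=I-T$ is not monotone in any inner product. The bounds of Section 3 are nevertheless independent of $M$.

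The second example shows that the ordering in (H) cannot be dropped. We use the map from the counterexample to the Markus–Yamabe conjecture in [5]. For $v,p\in\mathbb R^3$ let

$$\varphi(v)=(v_1+v_2v_3)^2\,(v_3,-1,0)^T,\qquad\mathcal L(v,p)=\ell\,p^T(v-\varphi(v)).$$

The Jacobian of $\varphi$ is nilpotent. Hence every eigenvalue of $\widehat{\mathcal K}^{-1}\mathcal K(z)$ equals $\ell$, at every point.

The function $\chi(\zeta)=(\zeta-r)^2/((1+\mu)\zeta-\mu)$ is positive and strictly increasing for $\zeta>r$. The equations

$$a\,\chi(r^{-1})=\ell(a+b)^2,\qquad b\,\chi(r^{-2})=-\ell(a+b)^2$$

therefore have a solution with $a+b>0$. Substitution shows that

$$y_k=(ar^{-k},\,br^{-2k},\,r^k,\,0,\,0,\,0)^T$$

is an unbounded orbit of the recurrence of Theorem 4. For nonlinear problems, a real and clustered spectrum is thus not enough.

We have not optimized the constants in Theorem 6 or tested the methods numerically. We also do not know whether the factor $\log\kappa$ can be removed for general $u$.
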